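# Limits of phase response function design in averaged pulse-coupled networks: a sharp threshold at 2π/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much can be gained by designing the phase response functions in the averaged model of identical pulse-coupled oscillators with a global cue. The network is connected and undirected with equal link strengths, and the responses are odd advance-delay functions. Synchronization is required from every initial state whose phases are within $\rho$ of the cue. If $\rho<2\pi/3$, suitably designed responses make one link to the cue sufficient on every topology. If $2\pi/3\le\rho<\pi$, then $\lceil N/2\rceil$ well-placed strong links suffice for $N$ nodes, and on some networks no design works with fewer. For responses of amplitude at most one, the optimal exponential rate with prefactor one is $h/\rho$ when $\rho\le\pi/2$, where $h$ is a Cheeger constant of the network. For $\pi/2<\rho<2\pi/3$ it is at least $h(2\pi-3\rho)/\rho^2$, which is asymptotically exact on complete graphs with one link to the cue. With a fixed local response, or any response of the known $\tanh$ family, values of $\rho$ close to $\pi$ require the cue to reach a vertex cover.

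## I. Introduction

Pulse-coupled oscillators (PCOs) originated as models of biological synchrony [1] and are now also used to align clocks in wireless networks. In that application the phase response function is stored in each node, so it can be chosen freely. A link to a global cue such as GPS requires extra hardware. We call a node with such a link *pinned*.

Wang, Núñez and Doyle [2] showed that the choice of response affects the synchronization rate of weakly coupled PCOs. They proved that one pinned node suffices when all phases start within $\rho<\pi/2$ of the cue. For $\pi/2\le\rho<\pi$ their condition pins every node, and they interpret full pinning as necessary. They also bound the rate from below and improve the bound by tuning a $\tanh$ response. The same two regimes appear for sinusoidal coupling in [3].

Related work treats neighboring questions. Clark et al. [4] give sufficient conditions and selection algorithms for pinned sets under sinusoidal coupling. Sarlette and Sepulchre [5] and Mallada and Tang [6] design coupling functions that synchronize any connected graph of a given size from *almost* every state. Such results permit exceptional states, near which the synchronization time is unbounded. Synchronization from all states has been studied for the unaveraged pulse dynamics on cycles, chains and directed trees, and with a pacemaker [7]–[9]. To our knowledge, neither the number of pinned nodes nor the rate has been optimized over all responses in the model of [2].

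This paper carries out both optimizations for the worst-case network. The first result is summarized below.

| Initial deviation | Pinned nodes in [2] | Exact worst-case number with designed responses |
|---|---|---|
| $\rho<\pi/2$ | $1$ | $1$ |
| $\pi/2\le\rho<2\pi/3$ | $N$ | $1$ |
| $2\pi/3\le\rho<\pi$ | $N$ | $\lceil N/2\rceil$ |

We then find the optimal rate, with amplitude and prefactor normalized to one, on every network for $\rho\le\pi/2$, and its sharp worst-case reduction for $\pi/2<\rho<2\pi/3$. Finally, we show that tuning the $\tanh$ family cannot achieve the last row of the table. For $\rho$ near $\pi$, that family needs $N-1$ pinned nodes on the complete graph. All results concern the averaged phase model.

## II. Problem Formulation

Let $\xi_i\in\mathbb R$ be the phase deviation of node $i$ from the cue, and measure time in periods of the cue. For identical natural frequencies, the averaged model derived in [2] is

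$$
\dot\xi_i=-g_iQ_g(\xi_i)+l\sum_{j\sim i}Q_l(\xi_j-\xi_i),\qquad i=1,\dots,N, \tag{1}
$$

where $j\sim i$ means that $i$ and $j$ are neighbors.

**Assumption 1.** The graph is simple, undirected and connected, with $N\ge2$ nodes, $M$ edges and maximal degree $\Delta$. The gains satisfy $l>0$ and $g_i\ge0$, and the pinned set $S=\{i:g_i>0\}$ is nonempty. Its complement is denoted by $U$.

**Assumption 2.** The functions $Q_g$ and $Q_l$ are *admissible*: they are Lipschitz, odd, $2\pi$-periodic, positive on $(0,\pi)$, and at most $1$ in absolute value.

**Remark 1.** The sign and symmetry conditions are those of [2]. The amplitude bound only fixes the meaning of the gains. Without it, any rate could be obtained by rescaling the responses.

For $0<\rho<\pi$ let $X_\rho=[-\rho,\rho]^N$, and let $\|\cdot\|$ be the Euclidean norm. We use two notions.

- The network *synchronizes on* $X_\rho$ if every solution starting in $X_\rho$ converges to a point of $2\pi\mathbb Z^N$.
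- A rate $\alpha>0$ is *guaranteed on* $X_\rho$ if every solution starting in $X_\rho$ satisfies

$$
\|\xi(t)\|\le e^{-\alpha t}\|\xi(0)\|,\qquad t\ge0. \tag{2}
$$

The Lyapunov estimates in [2] yield bounds of the form (2). Larger prefactors are discussed in Remark 5.

Put $f(x)=xQ_l(x)$. Along (1) we have $\frac{d}{dt}\|\xi\|^2=-2D(\xi)$, where

$$
D(\xi)=\sum_i g_i\xi_iQ_g(\xi_i)+l\sum_{\text{edges }ij}f(\xi_i-\xi_j). \tag{3}
$$

If $\alpha$ is guaranteed on $X_\rho$, differentiation at $t=0$ gives $D\ge\alpha\|\xi\|^2$ on $X_\rho$. Conversely, (2) holds for as long as the solution stays in a set on which $D\ge\alpha\|\xi\|^2$.

Let $\xi\in X_R$ with $R<\pi$. Call an edge $ij$ *reversed* if $|\xi_i-\xi_j|>\pi$. Only reversed edges contribute negatively to (3), and for them

$$
f(\xi_i-\xi_j)=-|\xi_i-\xi_j|\,Q_l(2\pi-|\xi_i-\xi_j|). \tag{4}
$$

Similarly, only reversed edges can push a node of maximal $|\xi_i|$ away from $0$. Hence for $R<\pi/2$ the box $X_R$ is positively invariant, and $D>0$ on $X_R\setminus\{0\}$ by Assumption 1. All solutions in such a box tend to $0$, which is Theorem 1 of [2].

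## III. Synchronization with Few Pinned Nodes

For a set $A$ of nodes, let $g(A)=\sum_{i\in A}g_i$, and let $\partial A$ be the set of edges with exactly one end in $A$. Define

$$
h=\min_{A\ne\emptyset}\frac{g(A)+l|\partial A|}{|A|},\qquad \Gamma=\sum_i g_i+lM. \tag{5}
$$

Connectedness gives $h\ge\min\{l,\max_ig_i\}/N>0$.

### A. When all $\xi_i$ start within $(-\frac{2\pi}{3},\frac{2\pi}{3})$

In $X_\rho$, an edge from a synchronized node spans an arc of length at most $\rho$. The ends of a reversed edge are at least $2\pi-2\rho$ apart on the circle. For $\rho<2\pi/3$ these two ranges are disjoint, so a response can be strong on the first and weak on the second.

**Theorem 1.** *Let $\rho<R<2\pi/3$ and $0<s<\min\{R,2\pi-3R\}$. Suppose that, for some $\tau,\delta>0$,*

$$
\begin{aligned}
Q_g(x),\,Q_l(x)&\ge\min\{1,x/\tau\}&&\text{for }0\le x\le R+s,\\
Q_l(x)&\le\delta&&\text{for }2\pi-2R\le x\le\pi .
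\end{aligned} \tag{6}
$$

*Suppose also that $\tau$ and $\delta$ are small enough that*

$$
\alpha:=\frac{hs-\tau\Gamma/4-2\pi lM\delta}{R^2}>\frac{l\Delta\delta\rho\sqrt N}{R-\rho}. \tag{7}
$$

*Then the rate $\alpha$ is guaranteed on $X_\rho$. In particular, for $\rho<2\pi/3$, any single pinned node with any positive gain suffices under a suitable design.*

*Proof.* Since $R+s<\min\{2R,2\pi-2R\}\le\pi$, admissible functions satisfying (6) exist for all $\tau,\delta>0$. They can be taken smooth.

We first bound $D$ on $X_R$. Put $y_i=\min\{|\xi_i|,s\}$ and $\lambda=\max_i y_i/s\in[0,1]$. The function $\psi(x)=x\min\{1,x/\tau\}$ is increasing on $[0,\infty)$ and satisfies

$$
\psi(x)\ge\lambda x-\lambda^2\tau/4. \tag{8}
$$

For $x\le\tau$ this follows from $(x-\lambda\tau/2)^2\ge0$, and for $x>\tau$ it is immediate.

By (6), $\xi_iQ_g(\xi_i)\ge\psi(y_i)$. For an edge $ij$ there are three cases.

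- If $y_i\ne y_j$, one end has modulus less than $s$. Then $|y_i-y_j|\le|\xi_i-\xi_j|\le R+s$, so $f(\xi_i-\xi_j)\ge\psi(|y_i-y_j|)$.
- If $y_i=y_j$ and the edge is not reversed, the same inequality holds because its right side is zero.
- If the edge is reversed, both ends have modulus greater than $\pi-R>s$. Then $y_i=y_j$ and $\lambda=1$, and (4) and (6) give $f(\xi_i-\xi_j)\ge-2\pi\delta$.

Summing these estimates and applying (8), we obtain

$$
D\ge\lambda\Big(\sum_i g_iy_i+l\sum_{\text{edges }ij}|y_i-y_j|\Big)-\lambda^2\Big(\frac{\tau\Gamma}{4}+2\pi lM\delta\Big).
$$

With $A_x=\{i:y_i>x\}$, the first bracket equals

$$
\int_0^s\big(g(A_x)+l|\partial A_x|\big)\,dx\;\ge\; h\int_0^s|A_x|\,dx=h\sum_i y_i .
$$

Let $Y=\lambda\sum_iy_i$. Since $Y\ge\lambda^2s$, it follows that $D\ge\alpha R^2Y/s$.

If $|\xi_i|\ge s$, then $\lambda y_i=s\ge s\xi_i^2/R^2$. Otherwise $\lambda y_i\ge\xi_i^2/s\ge s\xi_i^2/R^2$. Thus $Y\ge s\|\xi\|^2/R^2$, and $D\ge\alpha\|\xi\|^2$ on $X_R$.

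It remains to show that a solution starting in $X_\rho$ stays in $X_R$. Let $m(t)=\max_i|\xi_i(t)|$, and consider the times before $m$ first reaches $R$. Only reversed edges can increase $m$, each at speed at most $l\delta$, and the presence of a reversed edge implies $\|\xi\|>1$. Hence, for almost every such $t$,

$$
\dot m\le l\Delta\delta\|\xi(t)\|\le l\Delta\delta\rho\sqrt N\,e^{-\alpha t}.
$$

Integration and (7) give $m\le\rho+l\Delta\delta\rho\sqrt N/\alpha<R$. So $m$ never reaches $R$. ∎

**Remark 2.** By the bound on $h$ following (5), one design serves all connected graphs with given $N$, $\rho$ and gains. The responses approximate a sign function with a dead zone. Sign coupling is familiar from finite-time consensus [10], and dead zones in coupling functions were studied in [11]. The level-set identity is the usual co-area argument for Cheeger constants [12].

### B. When the $\xi_i$ start within $(-\pi,\pi)$ and may reach $\pm\frac{2\pi}{3}$

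Reversed edges can no longer be recognized by their length. We instead give almost all edges the same force, and arrange for the pinned neighbors to prevail by number.

**Lemma 1.** *Every connected graph with $N\ge2$ nodes has a nonempty set $S$ with $|S|\le\lceil N/2\rceil$ whose complement $U$ has two properties:*

*(a) every node of $U$ has at least half of its neighbors in $S$;*

*(b) every nonempty $W\subseteq U$ contains a node with fewer than half of its neighbors in $W$.*

*Proof.* Call a set *sparse* if it has property (b). Subsets of sparse sets are sparse. A sparse set stays sparse when we add a node that has fewer than half of its neighbors in it.

Fix a node $r$ and process the other nodes in order of nonincreasing distance from $r$. When a node of degree $d$ is processed, at most $d-1$ of its neighbors have been processed. We can therefore put it into one of two classes so that it joins at most $(d-1)/2$ of them. This partitions the nodes other than $r$ into two sparse classes.

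Among all partitions into two sparse classes, choose one with the fewest edges inside classes. If a node had more than half of its neighbors in its own class, it would have fewer than half in the other. Moving it would preserve sparseness and reduce the number of inside edges. So every node has at most half of its neighbors in its own class. Take $U$ to be the larger class, which has at least $\lfloor N/2\rfloor$ nodes. ∎

**Remark 3.** Property (b) says that $S$ is a strict majority dynamic monopoly, for which the bound $\lceil N/2\rceil$ is due to Chang and Lyuu [13] (see also [14]). Lemma 1 belongs to the partition theory of Borodin, Kostochka and Toft [15], and the switching step goes back to Lovász [16]. We claim no novelty for the lemma.

**Theorem 2.** *Let $2\pi/3\le\rho<\pi$, and let $S$ be as in Lemma 1. Put $\eta=(\pi-\rho)/4$, $K=3\pi/\eta$ and $\tau=\eta/(KN^2)$. Suppose that $g_p\ge2Kl\Delta$ for all $p\in S$, and that*

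$$
Q_g(x),\,Q_l(x)\ge\min\{1,x/\tau\}\qquad\text{for }0\le x\le\pi-\eta .
$$

*Then the rate $l\eta/(\pi^2N)$ is guaranteed on $X_\rho$.*

*Proof.* Both responses equal $1$ on $[\tau,\pi-\eta]$. Let $R=\rho+2\eta=\pi-2\eta$. We first show that solutions starting in $X_\rho$ stay in $X_R$.

For $p\in S$, the quantity $|\xi_p|$ decreases at speed at least $g_p-l\Delta\ge Kl\Delta$ while it lies in $[\eta,\rho]$. So it never exceeds $\rho$, and it is at most $\eta$ for all $t\ge t_0:=\pi/(Kl\Delta)$. Up to time $t_0$, an unpinned node moves by at most $l\Delta t_0<\eta$.

Now let $t\ge t_0$, and let $u\in U$ satisfy $2\eta\le|\xi_u|\le R$. Each pinned neighbor is at a distance in $[\eta,\pi-\eta]$ and pulls $u$ toward $0$ with force exactly $l$. Every other neighbor exerts a force of at most $l$. By (a), $|\xi_u|$ does not increase. Hence $|\xi_u|\le\rho+\eta$ at all times.

Next we bound $D$ at an arbitrary $\xi\in X_R$. Let $W=\{u\in U:|\xi_u|>2\eta\}$. The edges fall into four types.

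- An edge with an end in $U\setminus W$ is not reversed, so $f\ge0$.
- An edge $uv$ inside $W$ has $f\ge-|\xi_u|-|\xi_v|$.
- An edge $up$ with $u\in W$ and $p\in S$ has $f\ge|\xi_u|-K|\xi_p|$. Indeed, if $|\xi_p|\le\eta$ then $f=|\xi_u-\xi_p|$. Otherwise $K|\xi_p|>3\pi$, while $f\ge-2\pi$.
- An edge $pq$ inside $S$ has $f\ge-K(|\xi_p|+|\xi_q|)$, since it can be reversed only if one end has modulus greater than $\eta$.

Let $n_S(u)$ and $n_W(u)$ count the neighbors of $u$ in $S$ and in $W$. Then

$$
D\ge l\sum_{u\in W}\big(n_S(u)-n_W(u)\big)|\xi_u|+\sum_{p\in S}|\xi_p|\big(g_pQ_g(|\xi_p|)-Kl\Delta\big).
$$

By (a), all terms of the first sum are nonnegative. If $W\ne\emptyset$, then by (a) and (b) some $u\in W$ has $n_S(u)-n_W(u)\ge1$ and contributes at least $2l\eta$.

A term of the second sum is nonnegative when $|\xi_p|\ge\tau$, and is at least $-\tau Kl\Delta\ge-l\eta/N$ otherwise. When $|\xi_p|>\eta$, it is at least $\eta Kl\Delta\ge2l\eta$. Consequently, for $\xi\in X_R\setminus X_{2\eta}$,

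$$
D\ge2l\eta-l\eta\ge\frac{l\eta}{\pi^2N}\|\xi\|^2 .
$$

Finally, let $\xi\in X_{2\eta}$. Both responses satisfy $xQ(x)\ge x^2/(4\eta)$ for $|x|\le4\eta$. Each $u\in U$ has a pinned neighbor $p$, and $\xi_u^2\le2(\xi_u-\xi_p)^2+2\xi_p^2$. Therefore

$$
\|\xi\|^2\le2\sum_{\text{edges }ij}(\xi_i-\xi_j)^2+(2\Delta+1)\sum_{p\in S}\xi_p^2\le\frac{8\eta}{l}D .
$$

Since $8\eta^2\le\pi^2N$, the required bound holds here too. ∎

The next theorem shows that neither $2\pi/3$ nor $\lceil N/2\rceil$ can be improved.

**Theorem 3.** *Suppose the graph contains $\nu$ edge-disjoint triangles and $|S|<N-M+2\nu$. Then there is a nonzero point of $X_{2\pi/3}$ that is an equilibrium of (1) for all admissible responses and all gains with pinned set $S$.*

*Proof.* Consider the following equations in unknowns $z_1,\dots,z_N$ over the field with three elements:

- $z_i+z_j+z_k=0$ for each of the $\nu$ triangles $ijk$;
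- $z_i=z_j$ for each of the other $M-3\nu$ edges $ij$;
- $z_p=0$ for each $p\in S$.

There are $M-2\nu+|S|<N$ homogeneous equations, so a nonzero solution exists. Represent it with $z_i\in\{-1,0,1\}$ and put $\xi_i=2\pi z_i/3$.

The cue and the edges outside the triangles exert no force. In each triangle, the three values of $z$ are either all equal or all distinct. In the first case the triangle exerts no force. In the second, each of its nodes receives $lQ_l(2\pi/3)+lQ_l(-2\pi/3)=0$. ∎

Let $k(N,\rho)$ be the least $k$ such that every connected graph on $N$ nodes synchronizes on $X_\rho$ for some admissible responses and some gains with $|S|\le k$.

**Corollary 1.** *For every $N\ge2$,*

$$
k(N,\rho)=\begin{cases}1,&0<\rho<2\pi/3,\\ \lceil N/2\rceil,&2\pi/3\le\rho<\pi .\end{cases}
$$

*The same formula holds if a guaranteed positive rate is required.*

*Proof.* Theorems 1 and 2 give the upper bounds, with guaranteed rates. For the lower bound, take a path with $\nu=\lfloor(N-1)/2\rfloor$ edges and complete each edge to a triangle with a new node. If $N$ is even, attach one more node to an end of the path. This graph has $M=N-1+\nu$, so $N-M+2\nu=\nu+1=\lceil N/2\rceil$. Apply Theorem 3. ∎

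**Remark 4.** The extremal graph is planar with degree at most four. The equilibrium in Theorem 3 may be unstable, so there is no conflict with the almost global results of [5], [6]. It nevertheless rules out every uniform bound on the synchronization time, even after a set of initial states of measure zero is discarded.

## IV. Limits on the Synchronization Rate

For a given graph and given gains, let $\alpha^*(\rho)$ be the supremum of the rates guaranteed on $X_\rho$ over all admissible $Q_g$ and $Q_l$. Set $\alpha^*(\rho)=0$ if there is no such rate.

**Theorem 4.** *For every network and every $\rho<\pi$ we have $\alpha^*(\rho)\le h/\rho$. Moreover,*

$$
\alpha^*(\rho)=\frac h\rho\quad\text{if }\rho\le\frac\pi2,\qquad
\alpha^*(\rho)\ge\frac{(2\pi-3\rho)h}{\rho^2}\quad\text{if }\frac\pi2<\rho<\frac{2\pi}{3}.
$$

*Proof.* The lower bounds follow from Theorem 1 by letting $\tau,\delta\to0$, then $s\to\min\{R,2\pi-3R\}$, and then $R\to\rho$.

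For the upper bound, let $A$ attain the minimum in (5). Start with $\xi_i=\rho$ on $A$ and $\xi_i=0$ elsewhere. The forces inside $A$ cancel by oddness, so $\frac{d}{dt}\sum_{i\in A}\xi_i\ge-h|A|$. By the Cauchy–Schwarz inequality,

$$
\|\xi(t)\|\ge(1-ht/\rho)\,\|\xi(0)\| \tag{9}
$$

for all admissible responses. Comparison with (2) as $t\to0$ gives $\alpha\le h/\rho$. ∎

**Remark 5.** If a prefactor $C$ is allowed in (2), as in the definition in [2], then (9) at $t=\rho/(2h)$ gives $\alpha\le(2h/\rho)\ln(2C)$. A steep response can thus raise the exponent far above $h/\rho$ only at an exponential cost in the prefactor.

**Remark 6.** Consider a chain pinned at one end with gain $l$, and let $\rho<\pi/2$. Then $\alpha^*=l/(\rho N)$. For any admissible responses, the eigenvalue bound in Theorem 3 of [2] is at most $(4l/\rho)\sin^2\frac{\pi}{4N+2}$, which is of order $N^{-2}$.

The reduction of the rate beyond $\pi/2$ is unavoidable, and at $2\pi/3$ the guarantee is lost on every sparsely pinned network.

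**Theorem 5.**

*(a) Let $\pi/2<\rho<2\pi/3$. On the complete graph with odd $N$ and one pinned node of gain $g\le lN$,*

$$
\alpha^*(\rho)\le\frac{N}{N-1}\Big(2\pi-3\rho+\frac{2\pi}{N+1}\Big)\frac{h}{\rho^2}.
$$

*Hence the infimum of $\alpha^*(\rho)/h$ over all networks is exactly $(2\pi-3\rho)/\rho^2$.*

*(b) Let $2\pi/3\le\rho<\pi$. On any network, $\alpha^*(\rho)=0$ unless more than half of the edges have a pinned end.*

*Proof.* (a) Write $N=2n+1$. In (5), sets containing the pinned node give at least $g/N$, with equality for the whole graph, and the other sets give at least $l$. So $h=g/N$.

Suppose that $\alpha$ is guaranteed, and put $q=Q_l(2\pi-2\rho)$. Place the pinned node and $n$ others at $\rho$, and the remaining $n$ nodes at $-\rho$. By (4),

$$
0<D\le g\rho-2\rho\,l\,n(n+1)q,\qquad\text{so}\qquad 2nlq<\frac{2g}{N+1}. \tag{10}
$$

Now place the pinned node at $2\pi-3\rho\in(0,\rho)$ and all other nodes at $-\rho$. Then

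$$
\alpha(N-1)\rho^2\le D\le g(2\pi-3\rho)+2nlq(2\pi-2\rho).
$$

Substituting (10), $2\pi-2\rho<\pi$ and $g=Nh$ gives the bound. The value of the infimum follows from Theorem 4 by letting $N\to\infty$.

(b) Let $e(U)$ count the edges inside $U$, and let $e(\cdot,\cdot)$ count the edges between two sets. Suppose $e(U)\ge M/2$, so that $e(S,U)\le e(U)$. A maximum cut $U=A\cup B$ has $2e(A,B)\ge e(U)$. Put $\xi_i=2\pi/3$ on $A$, $\xi_i=-2\pi/3$ on $B$, and $\xi_i=0$ on $S$. Then $\xi\ne0$ and

$$
D=\tfrac{2\pi}{3}\,l\,Q_l(\tfrac{2\pi}{3})\,\big(e(S,U)-2e(A,B)\big)\le0 .
$$

So no positive rate is guaranteed. ∎

**Remark 7.** For fixed $g$ and $l$, inequality (10) forces $Q_l(2\pi-2\rho)=O(N^{-2})$. Thus, for $\rho>\pi/2$, the dependence of the design in Theorem 1 on the network size cannot be removed.

## V. Fixed and $\tanh$ Phase Response Functions

We now ask which pinned sets work when $Q_l$ is not adapted to $\rho$. Recall that $S$ is a *vertex cover* if every edge has an end in $S$. Define

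$$
a=\min_{\pi/4\le x\le3\pi/4}Q_l(x),\qquad b=\sup_{0\le x<\pi}\frac{Q_l(x)}{\pi-x},\qquad\kappa=\frac ab .
$$

Here $b$ is finite because $Q_l$ is Lipschitz and $Q_l(\pi)=0$. Evaluation at $3\pi/4$ shows that $0<\kappa\le\pi/4$.

**Theorem 6.** *Fix admissible $Q_g$ and $Q_l$.*

*(a) If $S$ is a vertex cover, then for every $\rho<\pi$ the network synchronizes on $X_\rho$ when the gains on $S$ are sufficiently large relative to $l$.*

*(b) If $S$ is not a vertex cover and $\pi-\rho\le\kappa^2/(24\pi\Delta^2)$, then no gains with pinned set $S$ synchronize the network on $X_\rho$.*

*Proof.* (a) We may assume $\rho\ge2\pi/3$. Take $\eta$, $K$ and $t_0$ as in Theorem 2 and its proof, and let $g_p\min_{[\eta,\rho]}Q_g\ge2Kl\Delta$ on $S$. As before, the pinned nodes lie in $[-\eta,\eta]$ from time $t_0$ on, and $|\xi_u(t_0)|\le\rho+\eta$ for $u\in U$. All neighbors of $u$ are pinned. So, for $t\ge t_0$, $|\xi_u|$ decreases at speed at least $l\min_{[\eta,\pi-\eta]}Q_l$ while it exceeds $2\eta$. The solution therefore enters $X_{2\eta}$ and converges to $0$.

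(b) Suppose the network synchronizes on $X_\rho$. The points of $2\pi\mathbb Z^N$ are asymptotically stable, so their basins are open and disjoint. Since $X_\rho$ is connected and contains $0$, every solution starting in $X_\rho$ converges to $0$ itself. By periodicity, every solution that meets $X_\rho+2\pi e_u$ converges to $2\pi e_u$, where $e_u$ is a coordinate vector. It therefore suffices to find a solution that travels from $X_\rho$ to such a translate.

Let $u$ and $v$ be adjacent unpinned nodes. Start with $\xi_u=\rho$, $\xi_v=-\pi/2$, and all other nodes at $0$. Put

$$
\beta=\frac{\kappa}{6\Delta},\qquad t_1=\frac{\beta}{\pi bl\Delta},
$$

so that $\pi-\rho\le\beta\le\pi/24$. We have $|Q_l|\le\pi b$, and the cue acts only on nodes that start at $0$, pulling them back toward $0$. Hence on $[0,t_1]$ every node stays within $\beta$ of its initial phase.

On this interval, $\xi_v-\xi_u$ is within $3\beta$ of $-3\pi/2$, so $Q_l(\xi_v-\xi_u)\ge a$. For any other neighbor $j$ of $u$, the difference $\xi_j-\xi_u$ is within $3\beta$ of $-\pi$, so $|Q_l(\xi_j-\xi_u)|\le3b\beta$. Thus $\dot\xi_u\ge l(a-3b\beta\Delta)=la/2$, and

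$$
\xi_u(t_1)\ge\rho+\frac{\kappa^2}{12\pi\Delta^2}\ge2\pi-\rho .
$$

Also $\xi_u(t_1)\le\rho+\beta<2\pi$, and every other coordinate has modulus at most $\pi/2+\beta\le\rho$. Therefore $\xi(t_1)\in X_\rho+2\pi e_u$, a contradiction. ∎

The design proposed in [2] uses the family

$$
Q(x)=\frac{\tanh(x/\varepsilon)}{\tanh(\pi/\varepsilon)}-\frac x\pi,\qquad |x|\le\pi,\quad\varepsilon>0. \tag{11}
$$

For this family the obstruction is uniform in $\varepsilon$.

**Corollary 2.** *Let $Q_l$ have the form (11) with any $\varepsilon>0$, and let $\pi-\rho\le1/(4000\Delta^2)$. If the network synchronizes on $X_\rho$, then $S$ is a vertex cover. On the complete graph this means $|S|\ge N-1$.*

*Proof.* On $(0,\pi)$, the function $w=-Q_l''$ is a positive multiple of $\operatorname{sech}^2(y/\varepsilon)\tanh(y/\varepsilon)$. So $w>0$ and $w(y)/y$ is decreasing. Since $Q_l(0)=Q_l(\pi)=0$,

$$
Q_l(x)=\frac1\pi\int_0^\pi\min\{x,y\}\,\big(\pi-\max\{x,y\}\big)\,w(y)\,dy .
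$$

The factor multiplying $w$ in the integrand lies between $x(\pi-x)y(\pi-y)/\pi^2$ and $y(\pi-x)$. Hence

$$
b\le\frac1\pi\int_0^\pi yw\,dy,\qquad a\ge\frac{3}{16\pi}\int_0^\pi y(\pi-y)w\,dy .
$$

Chebyshev's integral inequality, applied to the decreasing functions $w(y)/y$ and $\pi-y$ with the measure $y^2dy$, gives

$$
\int_0^\pi y(\pi-y)w\,dy\ge\frac\pi4\int_0^\pi yw\,dy .
$$

So $\kappa\ge3\pi/64$ and $\kappa^2/(24\pi)>1/4000$. Apply Theorem 6(b). ∎

## VI. Conclusions

In the averaged model with odd advance-delay responses and equal link strengths, design extends the range of a single pinned node from $\pi/2$ to exactly $2\pi/3$ in the worst case. From $2\pi/3$ on, the worst-case number of pinned nodes is exactly $\lceil N/2\rceil$, whereas the $\tanh$ family can require $N-1$. With amplitude and prefactor normalized to one, the optimal rate is $h/\rho$ up to $\pi/2$. Between $\pi/2$ and $2\pi/3$, its worst-case ratio to $h/\rho$ is $(2\pi-3\rho)/\rho$.

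Theorem 5(b) shows that a guaranteed rate at $\rho\ge2\pi/3$ requires a positive fraction of pinned nodes on every graph of bounded degree. We do not know whether the same is true of synchronization alone. We have also not treated non-odd responses or the unaveraged pulse dynamics.

## References

[1] R. E. Mirollo and S. H. Strogatz. Synchronization of pulse-coupled biological oscillators. *SIAM J. Appl. Math.*, 50, 1990.

[2] Y. Wang, F. Núñez, and F. J. Doyle III. Increasing sync rate of pulse-coupled oscillators via phase response function design: theory and application to wireless networks. arXiv:1209.0814.

[3] Y. Wang and F. J. Doyle III. Exponential synchronization rate of Kuramoto oscillators in the presence of a pacemaker. *IEEE Trans. Autom. Control*, 58:989–994, 2013.

[4] A. Clark, B. Alomair, L. Bushnell, and R. Poovendran. Global practical node and edge synchronization in Kuramoto networks: a submodular optimization framework. arXiv:1411.5797.

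[5] A. Sarlette and R. Sepulchre. Synchronization on the circle. arXiv:0901.2408.

[6] E. Mallada and A. Tang. Synchronization of weakly coupled oscillators: coupling, delay and topology. arXiv:1303.7248.

[7] F. Núñez, Y. Wang, and F. J. Doyle III. Global synchronization of pulse-coupled oscillators interacting on cycle graphs. arXiv:1403.2116.

[8] H. Gao and Y. Wang. On the global synchronization of pulse-coupled oscillators interacting on chain and directed tree graphs. arXiv:1903.01651.

[9] F. Núñez, Y. Wang, A. R. Teel, and F. J. Doyle III. Synchronization of pulse-coupled oscillators to a global pacemaker. *Syst. Control Lett.*, 88, 2016.

[10] J. Cortés. Finite-time convergent gradient flows with applications to network consensus. *Automatica*, 42, 2006.

[11] P. Ashwin, C. Bick, and C. Poignard. State-dependent effective interactions in oscillator networks through coupling functions with dead zones. *Phil. Trans. R. Soc. A*, 377, 2019.

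[12] F. R. K. Chung. *Spectral Graph Theory*. American Mathematical Society, 1997.

[13] C.-L. Chang and Y.-D. Lyuu. On irreversible dynamic monopolies in general graphs. arXiv:0904.2306.

[14] K. Khoshkhah, H. Soltani, and M. Zaker. On dynamic monopolies of graphs: the average and strict majority thresholds. arXiv:1202.1146.

[15] O. V. Borodin, A. V. Kostochka, and B. Toft. Variable degeneracy: extensions of Brooks' and Gallai's theorems. *Discrete Math.*, 214, 2000.

[16] L. Lovász. On decomposition of graphs. *Studia Sci. Math. Hungar.*, 1, 1966.
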